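# Monotone estimators and their price in stratified sampling with many unobserved strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating the average of the proportions in $n$ strata, when the number of respondents in a stratum is random and often zero. Call an estimator *monotone* if changing an answer from "no" to "yes" never lowers it. We ask what this requirement costs.

With Poisson sample sizes it costs consistency. The Generalized Maximum Likelihood Estimator (GMLE) is not monotone, and neither is any other consistent estimator. We characterize the minimax bias of monotone estimators exactly, for every $n$. When the expected sample sizes are at least $a$, it is $\exp\{-(\pi^2/2+o(1))a\}$ as $a\to\infty$.

With binomial sample sizes there is a threshold. If all response probabilities are at least $1/4$, monotonicity costs nothing, whatever the planned sample size per stratum. For any smaller lower bound, it multiplies the minimax bias by a factor exponential in that size.

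## 1. Introduction

This paper concerns a property that users of a survey take for granted. If one record is corrected from "employed" to "unemployed", the estimated unemployment rate should not go down. The same is expected in an observational study, when one more vaccinated subject turns out to have been infected.

We examine this property in the model of Greenshtein and Ritov (2019, 2022). There the strata are so fine that ignorable non-response within a stratum is plausible, and consequently many strata are empty. Those authors show that, with Poisson sample sizes, the GMLE is nevertheless consistent for the population's proportion. Greenshtein and Ritov (2026) extend the approach to partially identified models.

Other treatments of sparse cells use polynomial approximation. Wu and Yang (2019) obtain minimax rates for the size of a support. For average treatment effects, the lower bound of Zeng et al. (2024) and the upper bound reported by Tan and Syrgkanis (2026) allow the number of cells to exceed the sample size by almost a logarithmic factor. Lee and Weidner (2021) bound treatment effects using polynomial weights within small cells.

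Such constructions often have coefficients of counterintuitive sign, as do those of Good and Toulmin (1956). These works do not ask whether this is necessary. In particular, a nonlinear estimator such as the GMLE, which is an average of posterior means, might be hoped to avoid it. We know of no earlier lower bound for the class of all monotone estimators in this problem.

### 1.1. Sampling scenarios and main results

Stratum $i$ has a latent parameter $(\lambda_i,p_i)$. We observe its number of respondents $K_i$ and its number of positive answers $X_i$. Given $K_i$ and the parameter, $X_i\sim B(K_i,p_i)$. We use the two scenarios of Greenshtein and Ritov.

Scenario i): *Non-response.* $K_i\sim B(\kappa,\lambda_i)$, where $\lambda_i$ is a response probability.

Scenario ii): *Post-stratification.* $K_i\sim \mathrm{Poisson}(\lambda_i)$.

*Summary.* Theorem 1 shows that no monotone estimator has smaller maximal bias than the best nonnegative weighting by sample size. Theorem 2 gives the analogous result for each distribution of $\lambda$, with one estimator attaining all the bounds. It also shows that consistency and monotonicity are incompatible. Theorem 3 gives the exponent $\pi^2/2$, and Theorem 4 the threshold $1/4$.

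## 2. Problem formulation and existing approaches

The parameters $(\lambda_i,p_i)$, $i=1,\dots,n$, are iid from an unknown $G$, and the strata are sampled independently. The target is $p_G=E_Gp$. Write $H$ for the marginal distribution of $\lambda$, and $q_k(\lambda)=P(K=k\mid\lambda)$. For a closed interval or half-line $S$, let $\Gamma(S)$ be the class of all $G$ with $H(S)=1$.

An estimator is a bounded function of $(X_i,K_i)_{i\le n}$. It is **monotone** if it is nondecreasing in each $X_i$. Its dependence on the $K_i$ is unrestricted.

**Naive estimator.** The average of $X_i/K_i$ over the nonempty strata is monotone. Its limit is $E_G[p(1-q_0)]/E_G[1-q_0]$. If $1-q_0(\lambda)$ ranges between $r$ and $1$, its largest asymptotic bias is
$$\max_{0\le s\le1}\Big\{\frac{s}{s+r(1-s)}-s\Big\}=\frac{1-\sqrt r}{1+\sqrt r}. \tag{1}$$

**GMLE.** Let $\hat G$ maximize the likelihood over $\Gamma([a,b])$, where $0<a<b<\infty$. In Scenario ii), $p_{\hat G}\to p_G$ in probability for every $G\in\Gamma([a,b])$. See Greenshtein and Ritov (2022, Theorem 1 and Corollary 1), who build on Kiefer and Wolfowitz (1956).

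### 2.1. Weighting by sample size

A *weight* is a bounded sequence $w=(w_k)$ with $w_0=0$. Put
$$f_w(\lambda)=\sum_kw_kq_k(\lambda),\qquad T_w=\frac12+\frac1n\sum_{i:K_i>0}w_{K_i}\Big(\frac{X_i}{K_i}-\frac12\Big).$$
Then $T_w$ is monotone if and only if $w\ge0$. Also
$$E_GT_w-p_G=E_G\big[(f_w(\lambda)-1)(p-\tfrac12)\big],\qquad \operatorname{sd}(T_w)\le\frac{\|w\|_\infty}{2\sqrt n}. \tag{2}$$
Define
$$\varepsilon_+(S)=\inf_{w\ge0}\,\sup_{S}|1-f_w|,\qquad \varepsilon_+(H)=\inf_{w\ge0}\int|1-f_w|\,dH.$$
Let $\varepsilon(S)$ denote the first infimum without the sign constraint.

## 3. Numerical examples

### 3.1. Poisson sample sizes

Let 80% of the strata have $\lambda=0.1$ (Type I), and 20% have $\lambda=1$ (Type II). In population A, $p=1$ in Type I and $p=0$ in Type II. In population B the roles are exchanged. The two proportions are $0.8$ and $0.2$.

The distribution of $K$ is the same in both populations, and $X\in\{0,K\}$. For every $k\ge1$,
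$$\frac{P_A(X=K=k)}{P_B(X=K=k)}=4e^{0.9}\,10^{-k}<1 .$$
Hence a sample from A can be turned into a sample from B solely by changing answers from "no" to "yes". For large $n$, these changes move the GMLE from about $0.8$ **down** to about $0.2$. Every monotone estimator has absolute bias at least $0.3$ in one of the two populations, for every $n$.

### 3.2. Binomial sample sizes

Table 1 treats response probabilities in $[1/4,1]$. Its entries are computed from (1) and Theorem 4. The weights are nonnegative, and no estimator, monotone or not, has a smaller maximal bias.

**Table 1.** Maximal asymptotic bias.

| $\kappa$ | Naive | $T_{w^*}$ | $w^*_1,\dots,w^*_\kappa$ |
|---|---|---|---|
| 1 | 0.333 | 0.300 | 1.600 |
| 2 | 0.204 | 0.110 | 1.951, 0.780 |
| 3 | 0.136 | 0.037 | 1.995, 0.482, 1.074 |
| 4 | 0.095 | 0.012 | 1.999, 0.332, 1.239, 0.975 |
| 5 | 0.068 | 0.004 | 2.000, 0.250, 1.374, 0.898, 1.008 |

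## 4. Theoretical and asymptotic results

### 4.1. The minimax bias of monotone estimators

Duality between linear estimators and two-point lower bounds is familiar; see Donoho and Liu (1991) and Polyanskiy and Wu (2019). In that theory the two populations are hard to distinguish. Here they may be easy to distinguish, but their data are ordered in the wrong direction.

**Lemma 1.** *Let $\mu$ be a signed measure with $|\mu|\le H$ and $\int q_k\,d\mu\le0$ for all $k\ge1$. There are $G_0,G_1$ with marginal $H$ and $p_{G_0}-p_{G_1}=\int d\mu$, whose samples can be coupled so that the $K_i$ agree and $X_i^0\le X_i^1$. Consequently every monotone $T$ satisfies*
$$\max_{j=0,1}|E_{G_j}T-p_{G_j}|\ge\tfrac12\int d\mu. \tag{3}$$
*If $\int q_k\,d\mu=0$ for all $k\ge 1$, then (3) holds for every estimator.*

*Proof.* Write $\mu=\mu^+-\mu^-$. Let $G_0=\mu^+\otimes\delta_1+(H-\mu^+)\otimes\delta_0$, and define $G_1$ likewise with $\mu^-$. Under both, $K$ has the same distribution and $X\in\{0,K\}$. For $k\ge1$,
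$$P_{G_0}(X=K=k)=\int q_k\,d\mu^+\le\int q_k\,d\mu^-=P_{G_1}(X=K=k).$$
This gives the coupling, so $E_{G_0}T\le E_{G_1}T$, and (3) follows. If all the integrals vanish, the two samples have the same distribution. ∎

**Theorem 1.** *In both scenarios, for every $n$,*
$$\inf_{T\ \mathrm{monotone}}\ \sup_{G\in\Gamma(S)}|E_GT-p_G|=\tfrac12\varepsilon_+(S).$$
*The lower bound holds on one pair $G_0,G_1$ as in Lemma 1, independent of $n$ and $T$. The same number is the limit, as $n\to\infty$, of the minimax root mean squared error of monotone estimators. In Scenario i) these statements also hold for the class of all estimators, with $\varepsilon(S)$ in place of $\varepsilon_+(S)$.*

*Proof.* The upper bounds follow from (2).

Let $\bar S=S$ if $S$ is bounded, and $\bar S=S\cup\{\infty\}$ otherwise. The functions $f_w$, with $w\ge0$ eventually constant, form a convex cone in $C(\bar S)$. Its distance from the function $1$ is at least $\varepsilon_+(S)$. By the Hahn–Banach theorem there is a signed measure $\mu$ on $\bar S$ with
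$$\|\mu\|\le1,\qquad \int d\mu\ge\varepsilon_+(S),\qquad \int f_w\,d\mu\le0\ \text{ on the cone}.$$
In particular, $\int q_k\,d\mu\le0$ for $k\ge1$.

If $S$ is unbounded, take $w_k=1\{k\ge m\}$ and let $m\to\infty$. This gives $\mu(\{\infty\})\le0$. Since $q_k(\infty)=0$, deleting this atom leaves each $\int q_k\,d\mu$ unchanged, and it does not decrease $\int d\mu$.

Apply Lemma 1 with any probability measure $H\ge|\mu|$ on $S$. The root mean squared error is at least the absolute bias, so both lower bounds follow. For the last assertion, replace the cone by its linear span. ∎

### 4.2. Scenario ii)

**Theorem 2.**

*(a) For every $H$ there are $G_0,G_1$ with marginal $H$ such that, for every $n$, each monotone estimator has absolute bias at least $\varepsilon_+(H)/2$ under one of them.*

*(b) There is a single sequence of monotone estimators $T_n$ such that, for every $G$,*
$$\limsup_n E_G|T_n-p_G|\le\tfrac12\varepsilon_+(H).$$

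*(c) If $H$ is not purely atomic, then $\varepsilon_+(H)>0$.*

*Proof.* (a) The Hahn–Banach theorem in $L^1(H)$ gives $\sigma$ with $|\sigma|\le1$, $\int\sigma\,dH=\varepsilon_+(H)$ and $\int\sigma q_k\,dH\le0$ for $k\ge1$. Apply Lemma 1 to $d\mu=\sigma\,dH$.

(b) List the nonnegative, rational, finitely supported weights as $w^1,w^2,\dots$, and put $L_j=\int|1-f_{w^j}|\,dH$. By dominated convergence, $\inf_jL_j=\varepsilon_+(H)$.

The functions $q_k$, $k\ge0$, span a dense subspace of $C_0[0,\infty)$. Indeed, a finite signed measure annihilating them has a Laplace transform vanishing to infinite order at $1$, so it is zero. Since $|1-f_{w^j}|-1\in C_0[0,\infty)$, there are bounded sequences $b^{jm}$ with
$$\sup_\lambda\Big|\sum_kb^{jm}_kq_k(\lambda)-|1-f_{w^j}(\lambda)|\Big|\le\frac1m .$$
Let $B_m=\max_{j\le m}(\|b^{jm}\|_\infty+\|w^j\|_\infty)$. Take $m=m_n\to\infty$ so slowly that $mB_m/\sqrt n\to0$. Let $\hat\jmath$ minimize $\hat L_j=n^{-1}\sum_ib^{jm}_{K_i}$ over $j\le m$, and set $T_n=T_{w^{\hat\jmath}}$. The choice depends only on the $K_i$, so $T_n$ is monotone. By (2),
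$$|T_n-p_G|\le\tfrac12\min_{j\le m}L_j+\max_{j\le m}|\hat L_j-L_j|+\max_{j\le m}|T_{w^j}-E_GT_{w^j}|.$$
The last two terms have total expectation at most $1/m+2mB_m/\sqrt n\to0$.

(c) Otherwise there are nonnegative weights $w^{(m)}$ with $f_{w^{(m)}}\to1$ pointwise on a set $A$ of full $H$-measure. This set is uncountable, so for some $b\in A$ it has an accumulation point in $[0,b)$. The entire functions $F_m(z)=e^zf_{w^{(m)}}(z)$ have nonnegative Taylor coefficients. On $|z|\le b$ they are therefore bounded by $F_m(b)\to e^b$. By Vitali's theorem, $F_m(z)\to e^z$ on $|z|<b$. This contradicts $F_m(0)=0$. ∎

**Corollary 1.** *Let $0<a<b<\infty$, and let $T_n$ be consistent at every $G\in\Gamma([a,b])$, as the GMLE is. There are coupled samples from this class, with the same $K_i$ and with $X_i^0\le X_i^1$, on which $T_n(X^0,K)-T_n(X^1,K)$ tends in probability to a limit that is at least $\varepsilon_+([a,b])>0$. Thus $T_n$ fails to be monotone for all large $n$.*

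*Proof.* Use the pair in Theorem 1. Positivity follows from Theorem 2(c), with $H$ uniform on $[a,b]$. ∎

#### 4.2.1. The exact exponent

By (1), the naive estimator has maximal bias of order $e^{-a}$ on $\Gamma([a,\infty))$. The Good–Toulmin weight $w_k=1-(-1)^k$ is nonnegative and gives $e^{-2a}$. The best exponent is the following.

**Theorem 3.** *As $a\to\infty$,*
$$\varepsilon_+([a,\infty))=\exp\Big\{-\Big(\frac{\pi^2}{2}+o(1)\Big)a\Big\}.$$
*This rate is attained by weights with $0\le w_k\le2$ and $w_k\to1$ as $k\to\infty$.*

Nonnegativity of $w$ limits the growth of $f_w$ in the complex plane. The next lemma solves the resulting extremal problem by the classical hodograph method. For the standard facts about subharmonic functions, see Ransford (1995). Write $u=x+iy$ and
$$\Omega=\Big\{|y|<\frac\pi2,\ \ x>\frac{2y}{\pi}\operatorname{artanh}\frac{2y}{\pi}\Big\},\qquad \Omega'=\Omega\setminus[1,\infty).$$

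**Lemma 2.** *There are bounded, nonnegative, continuous functions $D$ and $\omega$ on $\mathbb C$, vanishing outside $\Omega$ and invariant under conjugation, with the following properties.*

*(a) $2y^2-D$ is harmonic in $\Omega'$, and $D=\pi^2/2$ on $[1,\infty)$. Also $D$ is uniformly continuous, and $\Delta D\le4\cdot1_\Omega$ in the sense of distributions.*

*(b) $\omega$ is harmonic in $\Omega'$, equals $1$ on $[1,\infty)$, and is nondecreasing in $x$. As $u\to0$, $\omega(u)\ge4\pi^{-2}\max(x,0)-O(|u|^2)$.*

*Proof.* Let $\Sigma=\{0<\operatorname{Re}\phi<\pi/2\}$ and $\Phi(\phi)=\phi\cot\phi$. For real $t$,
$$\Phi(it)=t\coth t,\qquad \Phi(\tfrac\pi2+it)=t\tanh t-i\tfrac\pi2\tanh t .$$
So the left edge of $\Sigma$ is mapped onto $[1,\infty)$, and the right edge onto $\partial\Omega$.

The derivative $\Phi'=\cot\phi-\phi/\sin^2\phi$ is bounded on $\bar\Sigma$. Its real part is $0$ on the left edge and $-\pi/(2\cosh^2t)$ on the right edge. Hence $\operatorname{Re}\Phi'<0$ off the left edge. Integrating along segments (the Noshiro–Warschawski argument) shows that $\Phi$ separates any two points of $\bar\Sigma$ that are not both on the left edge.

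Moreover, $\Phi$ is proper on $\bar\Sigma$. Therefore $\Phi(\Sigma)$ is a component of the complement of $\Phi(\partial\Sigma)$. It contains $\Phi(\pi/4)=\pi/4$, so $\Phi$ maps $\Sigma$ conformally onto $\Omega'$.

Next let
$$V(\phi)=\pi(\phi-\phi\cot^2\phi+\cot\phi)-\frac{\pi^2}{2},\qquad\text{so that}\quad V'=-2\pi\cot\phi\cdot\Phi'.$$
The singularity of $V$ at $0$ is removable, and $\operatorname{Re}V$ is bounded on $\bar\Sigma$. This real part equals $-\pi^2/2$ on the left edge and $(\pi^2/2)\tanh^2t$ on the right edge. Define on $\bar\Omega$
$$v(\Phi(\phi))=\operatorname{Re}V(\phi),\qquad \omega(\Phi(\phi))=1-\tfrac2\pi\operatorname{Re}\phi .$$
These are well defined and continuous, because both right-hand sides are constant on the left edge. Put $D=2y^2-v$, and extend $D$ and $\omega$ by zero.

We have $v_x-iv_y=-2\pi\cot\phi$. On $\partial\Omega$ this equals $-4iy$, and $v=2y^2$. Thus $D$ and its gradient vanish on $\partial\Omega$, and $\Delta D$ puts no mass there. In $\Omega'$ we have $D_x=2\pi\operatorname{Re}\cot\phi>0$, so $D\ge0$. The gradient of $D$ is bounded outside any neighborhood of $1$, which gives uniform continuity.

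By the maximum principle, $v\ge-\pi^2/2$, with equality on $[1,\infty)$. So $v$ satisfies the sub-mean inequality on that half-line and is subharmonic in $\Omega$. This proves (a).

For (b), note that $\omega_x=-\frac2\pi\operatorname{Re}(1/\Phi')>0$ in $\Omega'$. The bound at $0$ follows from $\Phi(\pi/2)=0$ and $\Phi'(\pi/2)=-\pi/2$. ∎

*Proof of Theorem 3.* **i) Lower bound.** Let $w\ge0$. The function $g=1-f_w$ is entire, with $g(0)=1$. Write
$$\sup_{\lambda\ge a}|g(\lambda)|=\exp(-\pi^2a/2-R).$$
We show that $R\le C\sqrt a$ for large $a$, with $C$ absolute. We may assume $R>0$.

Then $M=\sup_{\lambda\ge0}|g(\lambda)|\ge1$ is attained at a point $au_0^2$ with $u_0\in[0,1]$. Since $w\ge0$,
$$|f_w(z)|\le e^{|z|-\operatorname{Re}z}f_w(|z|)\le2Me^{|z|-\operatorname{Re}z}.$$
As $|u^2|-\operatorname{Re}u^2=2y^2$, the subharmonic function $h(u)=\log\{|g(au^2)|/(3M)\}$ satisfies
$$h\le2ay^2\ \text{ on }\mathbb C,\qquad h\le-\pi^2a/2-R\ \text{ on }[1,\infty),\qquad h(u_0)=-\log3 .$$

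The function $h-a(2y^2-D)+R\omega$ is subharmonic and bounded above in $\Omega'$, and is nonpositive on $\partial\Omega'$. By the Phragmén–Lindelöf principle it is nonpositive in $\Omega'$. Since $D\ge0$, we obtain
$$h\le2ay^2-R\omega\quad\text{on }\mathbb C .$$
Average this over the circle of radius $r=a^{-1/2}$ about $u_0$. Because $\omega$ is nondecreasing in $x$, its average is at least its average over $|u|=r$. The latter is at least $4r/\pi^3-O(r^2)$. Hence
$$-\log3\le1-R\big(4\pi^{-3}a^{-1/2}-O(a^{-1})\big),$$
which proves the claim.

**ii) An entire function with extremal growth.** Set
$$U(z)=|z|-D(\sqrt z)-D(-\sqrt z).$$
The Laplacian of $U(u^2)$ is at least $4(1-1_\Omega-1_{-\Omega})\ge0$. So $U$ is subharmonic off $0$, and by continuity on all of $\mathbb C$. It is uniformly continuous, with modulus of continuity $\tau$, say. Further,
$$U(0)=0,\qquad U(z)\le|z|,\qquad U(x)=x-\pi^2/2\quad(x\ge1).$$

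We use Theorem 4.4.2 of Hörmander (1990). It states that if $\varphi$ is subharmonic on $\mathbb C$ and $\int|s|^2e^{-\varphi}<\infty$, then $\bar\partial\psi=s$ has a solution with
$$\int|\psi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|s|^2e^{-\varphi}.$$

Fix $\eta\in(0,1)$, and put $\rho=e^{-\eta}$ and $N=\rho a$. Below, $a$ is large and $C$ depends only on $\eta$. Choose $\delta\in(0,1)$ with $\tau(\delta)\le\eta^2$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $|z|<\delta$.

Apply the theorem with $s=\bar\partial\chi$ and the customary singular weight $\varphi=2NU+2\log|z|$. Near $0$, $\psi$ is holomorphic and $|\psi/z|^2$ is integrable, so $\psi(0)=0$. Thus $F_0=\chi-\psi$ is entire, $F_0(0)=1$, and
$$\int|F_0|^2e^{-2NU}(1+|z|^2)^{-3}\le Ce^{2N\eta^2}.$$
Define
$$F(z)=\tfrac12\big\{F_0(z/N)+\overline{F_0(\bar z/N)}\big\}=\sum_kb_k\frac{z^k}{k!}.$$
The $b_k$ are real and $b_0=1$. The sub-mean inequality for $|F_0|^2$ on discs of radius $\delta$ gives
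$$|F(z)|\le C(1+|z|)^3\exp\{NU(z/N)+2N\eta^2\}. \tag{4}$$

**iii) From the function to a weight.** Cauchy's estimate on $|z|=k$, together with $U(z)\le|z|$, gives
$$|b_k|\le C(1+k)^4e^{2N\eta^2}.$$
Let $j$ maximize $|b_k|\rho^k$ over $k\ge0$. Then $|b_j|\rho^j\ge1$. It follows that $|b_j|\ge1$ and, for large $a$, $j\le3\eta N$. Put
$$c_k=\rho^k\,b_{j+k}/b_j,\qquad w_k=1-c_k .$$
By construction $c_0=1$, $|c_k|\le1$ and $c_k\to0$. So $w$ is a weight of the asserted kind, and
$$1-f_w(\lambda)=e^{-\lambda}F^{(j)}(\rho\lambda)/b_j .$$

Let $\lambda\ge a$, so that $\rho\lambda/N\ge1$. Since $j!\le j^j$, Cauchy's estimate bounds $|F^{(j)}(\rho\lambda)|$ by the maximum of $|F|$ on $|z-\rho\lambda|\le j$. By (4),
$$|1-f_w(\lambda)|\le C(1+\lambda)^3e^{-(1-\rho)\lambda}\exp\Big\{-\rho a\Big(\frac{\pi^2}2-\tau(3\eta)-2\eta^2\Big)\Big\}.$$
The factor involving $\lambda$ is bounded by a constant depending only on $\eta$. Let $a\to\infty$ and then $\eta\to0$. ∎

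#### 4.2.2. Persistence

The last theorem determines how fine a stratification a monotone estimator can tolerate. Consider a triangular array with $G_n\in\Gamma([a_n,\infty))$. Following Greenshtein and Ritov (2019), call $T_n$ *persistent* if $T_n-p_{G_n}\to0$ in probability for every such sequence.

**Corollary 2.** *A persistent sequence of monotone estimators exists if and only if $a_n\to\infty$. For fixed $\eta\in(0,1)$, the minimax root mean squared error of monotone estimators is*

- *at most $(1+o(1))n^{-1/2}$, if $a_n\ge(1+\eta)\pi^{-2}\log n$;*
- *at least $n^{-(1-\eta)/2-o(1)}$, if $a_n\le(1-\eta)\pi^{-2}\log n$.*

*Proof.* Clipping to $[0,1]$ preserves monotonicity and does not increase the error. For clipped estimators, persistence forces the maximal bias to vanish. The quantity $\varepsilon_+([a,\infty))$ is positive and nonincreasing in $a$. Now apply Theorems 1 and 3, and (2) with $\|w\|_\infty\le2$. ∎

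By (1), the naive estimator needs $a_n\ge\frac12\log n-O(1)$ for the rate $n^{-1/2}$. This is almost five times as many expected observations in the least sampled strata.

### 4.3. Scenario i)

Let $S=[a,1]$, $0<a<1$, and put
$$\gamma=\log\frac{1+\sqrt a}{1-\sqrt a},\qquad \zeta(z)=\frac{1+a-2z}{1-a}.$$
The functions $1-f_w$ are exactly the real polynomials of degree at most $\kappa$ that equal $1$ at $0$. By Chebyshev's theorem, used similarly by Wu and Yang (2019), the one with the smallest maximum modulus on $S$ is
$$g^*(\lambda)=\mathrm{Ch}_\kappa(\zeta(\lambda))/\cosh(\kappa\gamma),$$
where $\mathrm{Ch}_\kappa$ is the Chebyshev polynomial. Hence $\varepsilon(S)=1/\cosh(\kappa\gamma)$. Let $w^*$ be the corresponding weight.

**Theorem 4.**

*(a) If $a\ge1/4$, then $0\le w^*_k\le2$ for all $k\le\kappa$. Hence $\varepsilon_+(S)=\varepsilon(S)$ for every $\kappa$.*

*(b) If $a<1/4$, there is $d=d(a)>0$ such that $\varepsilon_+(S)\ge\frac16e^{d\kappa}\varepsilon(S)$ for every $\kappa$.*

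*(c) If $a\to0$ and $\kappa a\to\infty$, then*
$$\log\frac1{\varepsilon_+(S)}\sim\frac{\pi^2}{2}\kappa a,\qquad\text{whereas}\qquad\log\frac1{\varepsilon(S)}\sim2\kappa\sqrt a .$$

*Proof.* (a) Let $r_1,\dots,r_\kappa\in(a,1)$ be the zeros of $g^*$, and let $o_j=(1-r_j)/r_j>0$. Then
$$g^*(\lambda)=\prod_j\{(1-\lambda)-o_j\lambda\}=\sum_k(-1)^km_kq_k(\lambda),$$
where $m_k$ is the $k$th elementary symmetric function of the $o_j$, divided by $\binom\kappa k$. Thus $w_k^*=1-(-1)^km_k$. Differentiating $g^*$ at $0$ gives
$$m_1=-\frac{(g^*)'(0)}{\kappa}-1=\frac{\tanh(\kappa\gamma)}{\sqrt a}-1\le1 .$$
By Maclaurin's inequality, $0\le m_k\le m_1^k\le1$.

(b) Let $w\ge0$, $g=1-f_w$ and $\epsilon=\max_S|g|$. Let $\mathcal G=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of the complement of $S$. Bernstein's lemma gives $|g|\le\epsilon e^{\kappa\mathcal G}$ on $\mathbb C$. On $[0,1]$ we have $\mathcal G\le\mathcal G(0)=\gamma$, so
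$$1\le M:=\max_{[0,1]}|g|\le\epsilon e^{\kappa\gamma}.$$
Put $s=s(z)=|z|+|1-z|\ge1$. Since $w\ge0$,
$$|f_w(z)|\le s^\kappa f_w(|z|/s)\le2Ms^\kappa .$$
Hence $|g|\le3\epsilon e^{\kappa\gamma}s^\kappa$. The two bounds on $g$ combine to
$$\log|g|\le\log(3\epsilon)+\kappa\{\mathcal G-(\mathcal G-\gamma-\log s)_+\}. \tag{5}$$

At $z=-r$,
$$\mathcal G-\gamma-\log s=(a^{-1/2}-2)r+O(r^2).$$
Since $a<1/4$, we can fix $r\in(0,a)$ for which this is positive. Let $d>0$ be the average of $(\mathcal G-\gamma-\log s)_+$ over $|z|=r$.

Average (5) over that circle. As $g(0)=1$ and $\mathcal G$ is harmonic in $|z|<a$, we get $0\le\log(3\epsilon)+\kappa(\gamma-d)$. The claim follows from $\varepsilon(S)\le2e^{-\kappa\gamma}$.

(c) The assertion about $\varepsilon(S)$ follows from its formula.

For the lower bound on $\varepsilon_+(S)$, throw $K\sim\mathrm{Poisson}(\lambda)$ balls uniformly into $\kappa$ boxes. The number $J$ of occupied boxes is $B(\kappa,1-e^{-\lambda/\kappa})$. A binomial weight $w\ge0$ therefore yields the Poisson weight
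$$\tilde w_k=E(w_J\mid K=k)\ge0. \tag{6}$$
Its maximal error on $[-\kappa\log(1-a),\infty)$ equals that of $w$ on $S$. Apply Theorem 3, noting that $-\kappa\log(1-a)\sim\kappa a$.

For the upper bound, fix $\eta\in(0,1)$. Theorem 3 provides a number $A$ and a sequence $c$, with $c_0=1$, $|c_k|\le1$ and $c_k\to0$, such that
$$|Ec_{\mathrm{Poisson}(t)}|\le\tfrac12e^{-(\pi^2/2-\eta)A}\qquad(t\ge A).$$
Let $\ell=\lceil A/a\rceil$, which tends to infinity. Then
$$\sup_{0\le\lambda\le1}|Ec_{B(\ell,\lambda)}-Ec_{\mathrm{Poisson}(\ell\lambda)}|\to0 .$$
Indeed, for $\lambda\le\ell^{-2/3}$ the total variation distance is at most $\ell\lambda^2\le\ell^{-1/3}$. For larger $\lambda$, both counts tend to infinity in probability uniformly, and $c_k\to0$.

Select $L=\lfloor\kappa/\ell\rfloor$ disjoint blocks of $\ell$ subjects, with response counts $K^{(1)},\dots,K^{(L)}$. By sufficiency,
$$w_k=1-E\Big(\prod_{b\le L}c_{K^{(b)}}\,\Big|\,K=k\Big)$$
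does not depend on $\lambda$. It is a weight with values in $[0,2]$. For small $a$ and all $\lambda\in S$,
$$|1-f_w(\lambda)|=|Ec_{B(\ell,\lambda)}|^L\le e^{-(\pi^2/2-\eta)AL}.$$
Finally $AL\sim\kappa a$, and $\eta$ is arbitrary. ∎

**Remark.** Part (a) and (6) give explicit monotone estimators for Scenario ii). For Poisson means at least $a\ge\log(4/3)$, take $\kappa=\lfloor a/\log(4/3)\rfloor$ and the weight $w^*$ for $[1/4,1]$. The bias is then below $3^{-\kappa}$. For $a=2$ this is below $0.0014$, against $0.036$ for the naive estimator.

We have not determined the best constant $d(a)$ in part (b) for a fixed $a<1/4$.

## 5. Generalizations

**Restricted proportions.** The lower bounds do not depend on strata with $p\in\{0,1\}$. Suppose $p\in[p_-,p_+]$. In Lemma 1, replace $\delta_0,\delta_1$ by $\delta_{p_-},\delta_{p_+}$. The coupling survives, because $B(k,p)$ is stochastically increasing in $p$. Center $T_w$ at $(p_-+p_+)/2$ instead of $1/2$. Every minimax bias above is then multiplied by $p_+-p_-$.

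**Unequal strata and bounded measurements.** Let the strata have known population shares $\alpha_i$ and fixed parameters. Given $K_i$, let the measurements in stratum $i$ lie in $[0,1]$ and have mean $\mu_i$. Write $\bar X_i$ for their average. In Scenario i), with response probabilities at least $a\ge1/4$, the estimator
$$T=\tfrac12+\sum_{i:K_i>0}\alpha_iw^*_{K_i}(\bar X_i-\tfrac12)$$
is monotone in every measurement. Its $i$th summand lies in $[-\alpha_i,\alpha_i]$, and its bias is bounded as in (2). By Hoeffding's inequality, with probability at least $1-\beta$,
$$\Big|T-\sum_i\alpha_i\mu_i\Big|\le\frac1{2\cosh(\kappa\gamma)}+\Big(2\log\frac2\beta\,\sum_i\alpha_i^2\Big)^{1/2}.$$
This is a finite-sample confidence interval for the population's average. Its second term does not grow with $\kappa$.
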